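# Wavelet Estimation for Nonparametric Regression: Optimal Noise-Free Thresholds for I.I.D. Noise with All Moments Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a wavelet estimator must shrink in order to be "noise-free" for every signal, when the noise is i.i.d., centered and of known law, and the wavelet is compactly supported. For every noise law with all moments finite, the optimal threshold on a level with $n_j$ coefficients lies, up to an additive constant, between the values of one variational formula at $(1\pm\delta)\log n_j$. This holds on all levels with $n_j$ large, and the optimum is over all estimators. For tails of Weibull type we obtain the exact first-order threshold, including the transition between the tail-dominated and the Gaussian levels. This corrects and extends the main theorem of Wu (1999). The proof rests on a sharp Chernoff-type inequality for arbitrary weighted sums that needs no exponential moment, and on a finite-sample converse that needs only a finite variance.

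## 1. Introduction

Consider equispaced observations

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\quad n=2^J. \tag{1}$$

Throughout, the $\epsilon_i$ are independent copies of a variable $\epsilon$ with known law $F$, mean zero and variance $0<\sigma^2<\infty$. Wavelet shrinkage has three steps.

1. Compute the empirical coefficients $Y_{jk}=\theta_{jk}+Z_{jk}$, where $\theta$ and $Z$ are the orthogonal wavelet transforms of the signal and the noise.
2. Replace $Y_{jk}$ by $T_{\lambda_j}(Y_{jk})$, where $T_\lambda(y)=\operatorname{sgn}(y)(|y|-\lambda)_+$.
3. Invert the transform.

We use the periodized transform of a bounded, compactly supported scaling function and wavelet. Level $j<J$ has $n_j=2^j$ rows. They are the cyclic translates of a unit vector $w_j$ by multiples of $m_j=n/n_j$. For an integer $S$ depending only on the wavelet,

$$w_j\text{ is supported on at most }Sm_j\text{ cyclically consecutive indices},\qquad \|w_j\|_\infty\le Sm_j^{-1/2}. \tag{2}$$

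For Gaussian noise, Donoho [5] showed that the threshold $\sigma\sqrt{2\log n}$ gives $|\hat\theta_{jk}|\le|\theta_{jk}|$ for all $j,k$ with high probability. Wu [19] asked for the smallest thresholds with this property when $P(\epsilon>x)=Kx^\alpha e^{-Ax^\beta}$. Reading his wavelet factor as the largest filter weight, his Theorem 1 gives the answer

$$\|w_j\|_\infty(\log n/A)^{1/\beta}(1+o(1)). \tag{3}$$

His argument uses a limit theorem for a fixed filter and subexponential noise [4], and (3) is not valid in general. For Gaussian noise, for example, every $Z_{jk}$ is $N(0,\sigma^2)$, whereas (3) tends to zero on the coarse levels.

Other work covers parts of the problem. Rootzén [18] found the limit law of the maximum for a fixed filter and tails of Wu's type. Haltmeier and Munk [11] treated frames with Gaussian noise. Kabluchko and Wang [13] found the scales that govern the largest standardized increment of a light-tailed random walk. For non-Gaussian regression, Averkamp and Houdré [1] studied the thresholds that are best relative to the ideal risk, and [2, 3, 16] studied the risk over Besov balls. To our knowledge, the noise-free threshold has not been determined across all levels or for general noise, nor shown to be optimal among all estimators for such noise.

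To state our results, fix $\pi\in(1/2,1)$. An estimator $\hat\theta$, which may be any function of the whole sample, is **noise-free** if

$$P_\theta\{|\hat\theta_{jk}|\le|\theta_{jk}|\text{ for all }j,k\}\ge\pi\qquad\text{for every }\theta\in\mathbb R^n.$$

Its **effective threshold** on level $j$ is the infimum of the $\lambda$ such that

$$P_\theta\{|\hat\theta_{jk}-\theta_{jk}|\le\lambda\}\ge1/2\qquad\text{for all }\theta\text{ and }k. \tag{4}$$

For soft thresholding this is within $2\sigma$ of $\lambda_j$, by Chebyshev's inequality. The **optimal threshold** $\lambda_j^*$ is the infimum of the effective thresholds of all noise-free estimators.

For $p\ge3$ and a vector $w$, define

$$I_p(x)=-\log\inf_{t\in\mathbb R}E\big(1+t(\epsilon-x)\big)_+^p,\qquad 
\Phi_w(L)=\sup\Big\{\Big|\sum_iw_ix_i\Big|:\ \sum_iI_p(x_i)\le L\Big\}. \tag{5}$$

Write $\Phi_j=\Phi_{w_j}$. The main result is the following.

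**Theorem 1.** *Assume that all moments of $F$ are finite, and let $0<\delta<1$. There is $p_0(F,\delta)$ such that the following holds for every $p\ge p_0$, every $j\ge j_0(F,\delta,p,\pi,S)$ and every $J>j$. Put $\lambda_j^\pm=\Phi_j((1\pm\delta)\log n_j)$. Then*

*(a)* $\;P\{\lambda_j^--1/j\le\max_k|Z_{jk}|\le\lambda_j^+\}\ge1-3n_j^{-\delta/2}$;

*(b)* $\;\lambda_j^--C\sigma\le\lambda_j^*\le\lambda_j^++2\sigma$, *where $C$ depends only on $\pi$ and $S$.*

Part (a) is optimality in Wu's sense: the threshold $\lambda_j^+$ removes pure noise, and thresholds below $\lambda_j^--1/j$ do not. Part (b) extends the lower bound to all estimators. No symmetry, density, tail regularity or exponential moment is assumed. In particular, the theorem covers every law whose two tails are in the Gumbel domain of attraction.

For tails of Wu's type the formula can be evaluated. Let $\Lambda(t)=\log Ee^{t\epsilon}$. Let $N(x)=-\log P(\epsilon\ge x)$ for $x>0$, $N(x)=-\log P(\epsilon\le x)$ for $x<0$, and $N(0)=0$.

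**Corollary 1.** *Let $\beta>0$ and suppose that $N(x)\sim A_+x^\beta$ as $x\to\infty$, with $0<A_+<\infty$. Suppose also that either $N(-x)\sim A_-x^\beta$ with $0<A_-<\infty$, or $\epsilon$ is bounded below, in which case put $A_-=\infty$. Let $A=\min(A_+,A_-)$, $L=\log n_j$ and*

$$R_j(L)=\begin{cases}\displaystyle\max_{0\le s\le L}\Big\{\|w_j\|_\infty(s/A)^{1/\beta}+\sigma\sqrt{2(L-s)}\Big\},&\beta<1,\\[3mm]
\displaystyle\max_\pm\ \inf_{t>0}\ \frac1t\Big\{L+\sum_i\Lambda(\pm tw_{j,i})\Big\},&\beta\ge1.\end{cases} \tag{6}$$

*As $j\to\infty$, uniformly in $J>j$, we have $\lambda_j^*/R_j(L)\to1$, and $\max_k|Z_{jk}|/R_j(L)\to1$ in probability.*

*Let $m^*=L^{\max(1,\,2/\beta-1)}$. Let $\beta'=\infty$ if $\beta\le1$ and $\beta'=\beta/(\beta-1)$ otherwise. Then, as $j\to\infty$,*

$$\lambda_j^*\sim\begin{cases}\sigma\sqrt{2L}&\text{if }m_j/m^*\to\infty,\\ \|w_j\|_{\beta'}(L/A)^{1/\beta}&\text{if }m_j/m^*\to0,\text{ and either }\beta\le1\text{ or }A_+=A_-.\end{cases} \tag{7}$$

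Thus (3) is right when $\beta\le1$ and $m_j=o(m^*)$, which concerns $O(\log\log n)$ of the finest levels. For $\beta>1$ and balanced tails, its sup norm must be replaced by the $\ell^{\beta'}$ norm. On the coarser levels the threshold is Gaussian, and (6) describes the transition.

The comparison with arbitrary estimators comes from a finite-sample result that needs no higher moments. Let $Q_j(a)=\inf\{t\ge0:P(|Z_{jk}|>t)\le a\}$.

**Theorem 2.** *There is $K=K(\pi,S)$ such that, for every centered $F$ with finite variance and all $1\le j<J$,*

$$Q_j(K/n_j)-K\sigma\ \le\ \lambda_j^*\ \le\ Q_j\big((1-\pi)/n_j\big)+2\sigma .$$

**Corollary 2.** *Suppose that $\epsilon$ is unbounded and that, for each sign and each $c>1$, $P(\pm\epsilon>cx)\le o(1)P(\pm\epsilon>x)$ as $x\to\infty$. Then $\lambda_j^*\sim Q_j(1/n_j)$ as $j\to\infty$, uniformly in $J>j$.*

The tail condition holds throughout the Gumbel domain of attraction [7, Section 3.3].

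A single estimator uses thresholds of the form in Theorem 1 on all levels at once. In the next statement the scaling coefficient is treated as an extra coefficient of level 0, with its own weight vector.

**Theorem 3.** *Let $F,\delta,p$ be as in Theorem 1, and let $\hat\theta$ be soft thresholding at $\lambda_j=\Phi_j((1+\delta)\log n_j+\log J)$. Uniformly in $\theta\in\mathbb R^n$, with probability $1-O(J^{-3/4})$ we have $|\hat\theta_{jk}|\le|\theta_{jk}|$ for all $j,k$. On this event every Besov or Triebel sequence norm of $\hat\theta$ is at most that of $\theta$. Moreover, uniformly in $\theta$,*

$$\big(E\|\hat\theta-\theta\|_2^2\big)^{1/2}\le\Big(\sum_{j,k}\min\{\theta_{jk}^2,(\lambda_j+\sigma)^2\}\Big)^{1/2}+O(J^{-1/4}).$$

Section 2 develops the large deviation bounds, and Section 3 proves Theorem 2. Section 4 combines them to prove Theorem 1 and Corollary 1. Section 5 discusses the scope of the results. Corollary 2 and Theorem 3 are proved in the appendix.

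## 2. Large deviation theory

Write $Z_w=\sum_iw_i\epsilon_i$. For general weights, the moments and quantiles of $Z_w$ are known up to constant factors, by Gluskin and Kwapień [9], Latała [14], and Hitczenko and Montgomery-Smith [12]. The shape of (5) follows the formula of [9] for log-concave tails. Exact exponents are known under Cramér's condition and for stretched exponential tails; see Nagaev [15] and Gantert, Ramanan and Rembart [8]. The first line of (6) is a weighted form of Nagaev's transition. Here we need exact exponents for arbitrary weights and irregular tails.

In this section all moments of $F$ are finite.

### 2.1. The moment rate function

The quantity $e^{-I_p(x)}$ is the optimized moment bound on the tail of a single variable, studied by Pinelis [17]. Let $\Lambda^*$ be the Legendre transform of $\Lambda$, and let $G$ be the quantile function of $F$.

**Lemma 1.**

*(i) $I_p(0)=0$ and $\Lambda^*\le I_p\le N$. The function $I_p$ is nondecreasing in $|x|$ on each half-line, and nonincreasing in $p$.*

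*(ii) For fixed $p$, $I_p(x)\sim\frac p{p-1}\frac{x^2}{2\sigma^2}$ as $x\to0$.*

*(iii) Let $g\le M$ be a probability density on $(0,1)$, and let $\eta=1/(p-1)$. Then $I_p(\int gG)\le(1+\eta)M^\eta\int g\log g$.*

*(iv) If $\epsilon$ is unbounded, then $\Phi_w(L)\to\infty$ as $L\to\infty$, uniformly over unit vectors $w$.*

*Proof.* (i) Jensen's inequality gives $I_p(0)=0$, and shows that for $x>0$ the infimum in (5) may be restricted to $t\ge0$. For such $t$ the expectation is nonincreasing in $x$ and is at least $P(\epsilon\ge x)$. The case $x<0$ is symmetric. The remaining claims hold because $(1+u/p)_+^p$ increases to $e^u$ as $p$ increases.

(ii) Taylor's formula gives, for each real $s$,

$$x^{-2}\big\{E(1+sx(\epsilon-x))_+^p-1\big\}\to-ps+\tfrac12p(p-1)\sigma^2s^2 .$$

The left side is convex in $s$. Hence its infimum converges to that of the parabola, which is $-p/(2(p-1)\sigma^2)$.

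(iii) Put $x=\int gG$. By Hölder's inequality,

$$1=\int g\,(1+t(G-x))\le\|g\|_{1+\eta}\,\|(1+t(G-x))_+\|_p .$$

Therefore $I_p(x)\le\eta^{-1}\log\int g^{1+\eta}\le\int\phi(g)$, where

$$\phi(v)=\{v^{1+\eta}-1-(1+\eta)(v-1)\}/\eta .$$

Now $\phi(1)=\phi'(1)=0$, and $\phi''(v)\le(1+\eta)M^\eta/v$ on $(0,M]$. So $\phi(v)\le(1+\eta)M^\eta(v\log v-v+1)$ on $[0,M]$, and the claim follows by integration.

(iv) Say $\epsilon$ is unbounded above. Replacing $w$ by $-w$ if needed, assume $\sum(w_i)_+^2\ge1/2$. For each $b>0$, (i) and (ii) give $I_p(x)\le C_bx^2$ on $[0,b]$. The choice $x_i=b(w_i)_+$ shows that $\Phi_w(C_bb^2)\ge b/2$. □

### 2.2. Large deviations for weighted sums

We call $\sum_i I_p(x_i)$ the *cost* of a vector $x$.

**Lemma 2.** *Let $w$ be a unit vector, $L>0$, $0<c\le1$ and $q>p$. Put $C_q=1+2\sqrt q\,\|\epsilon\|_q$. Then $\Phi_w(L)<\infty$, and*

$$P\{|Z_w|\ge\Phi_w(L)-c\}\ge\big\{(c/C_q)^pe^{-L}\big\}^{q/(q-p)} .$$

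*Proof.* By (5), $E(b+v(\epsilon-x))_+^p\ge b_+^pe^{-I_p(x)}$ for all real $b,v,x$. Take a vector $x$ of cost at most $L$, and put $s=\sum w_ix_i$. We may assume $s\ge0$, replacing $w$ by $-w$ otherwise. Integrating one coordinate at a time gives

$$E(c+Z_w-s)_+^p\ge c^pe^{-L}.$$

Symmetrization and Khintchine's inequality give $\|Z_w\|_q\le2\sqrt q\,\|\epsilon\|_q$. By Hölder's inequality the left side is therefore at most $C_q^p\,P(Z_w>s-c)^{1-p/q}$. This bounds $P(|Z_w|>s-c)$ from below, uniformly in $x$. Hence $s$ is bounded, and we may let $s\uparrow\Phi_w(L)$. □

The matching upper bound is the main step of the paper.

**Lemma 3.** *For each $0<\delta<1$ there is $p_1(F,\delta)$ such that, for all $p\ge p_1$, all $L>0$ and all vectors $w$ of any length,*

$$P\{|Z_w|>\Phi_w(L)\}\le2e^{-(1-\delta)L}.$$

*Proof.* Since $\Phi_{-w}=\Phi_w$, it suffices to bound $P\{Z_w>\Phi_w(L)\}$ by $e^{-(1-\delta)L}$. We condition on a set of outliers and apply Chernoff's bound to the other coordinates. The cutoff for being an outlier depends on the rank of the weight.

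Order the weights so that $|w_1|\ge|w_2|\ge\cdots$. Write $\epsilon_i=G(U_i)$ with independent uniform $U_i$, and put $V_i=\min(U_i,1-U_i)$. We have $P(\epsilon\ge G(v))\ge1-v$ and $P(\epsilon\le G(v))\ge v$. So Lemma 1(i) gives

$$I_p(\epsilon_i)\le\log(1/V_i). \tag{8}$$

*Step 1: the outliers.* Put $\gamma=\delta/4$. Since $F$ is nondegenerate, there is $\kappa\in(0,1/4)$ with $d=G(1-2\kappa)-G(2\kappa)>0$. Fix $a>0$ with $a\le\min(\kappa,\gamma/8)$ and $4a^\gamma\le\gamma^2$. Define

$$a_i=a\min\{1,(L/i)^{2/\gamma}\},\qquad \mathcal O=\{i:V_i<a_i\},\qquad H=\sum_{i\in\mathcal O}\log(1/V_i).$$

Because $\sum_{i\ge1}\min(1,L^2/i^2)\le2L$,

$$Ee^{(1-\gamma)H}\le\prod_i(1+2a_i^\gamma/\gamma)\le e^{\gamma L},\qquad-\sum_i\log(1-2a_i)\le8aL\le\gamma L. \tag{9}$$

Let $P'$ denote probability conditional on $\mathcal O$ and $(U_i)_{i\in\mathcal O}$, and put $u=(1-2\gamma)L-H$. We will show that

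$$P'\{Z_w>\Phi_w(L)\}\le e^{-u}\qquad\text{whenever }u>0. \tag{10}$$

This proves the lemma, since by (9)

$$E\min(1,e^{-u})\le Ee^{-(1-\gamma)u}\le e^{-(1-4\gamma)L}.$$

Assume from now on that $u>0$. Each outlier contributes more than 1 to $H$, so $|\mathcal O|\le L$.

*Step 2: tilting.* Under $P'$ the $U_i$ with $i\notin\mathcal O$ are independent and uniform on $B_i=[a_i,1-a_i]$. For $\tau\ge0$, let $g_i$ be the probability density on $B_i$ proportional to $e^{\tau w_iG}$. Let $D_i$ be its Kullback–Leibler divergence from the uniform law on $B_i$. Put

$$D(\tau)=\sum_{i\notin\mathcal O}D_i,\qquad z(\tau)=\sum_{i\in\mathcal O}w_i\epsilon_i+\sum_{i\notin\mathcal O}w_i\int g_iG .$$

Chernoff's bound reads $P'\{Z_w\ge z(\tau)\}\le e^{-D(\tau)}$. It is enough to prove that

$$D(\tau)\le u\quad\Longrightarrow\quad z(\tau)\le\Phi_w(L). \tag{11}$$

Indeed, $D$ is continuous and $D(0)=0$. If $D(\tau)=u$ for some $\tau$, then (10) follows. Otherwise (11) applies to every $\tau$. As $\tau\to\infty$, $z(\tau)$ tends to the essential supremum of $Z_w$ under $P'$, so the probability in (10) is zero.

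*Step 3: bounded densities.* Suppose $D(\tau)\le u$. We construct, for $i\notin\mathcal O$, probability densities $\bar g_i$ on $(0,1)$ such that

$$\bar g_i\le M,\qquad\int\bar g_i\log\bar g_i\le\int g_i\log g_i,\qquad w_i\int\bar g_iG\ge w_i\int g_iG, \tag{12}$$

where $M$ depends only on $F$ and $\delta$.

The intervals $[\kappa,2\kappa]$ and $[1-2\kappa,1-\kappa]$ have the same probability, at least $\kappa$, under the uniform law on $B_i$. Under $g_i$, one is at least $e^{\tau|w_i|d}$ times as probable as the other. So the total variation distance between the two laws is at least $\kappa\tanh(\tau|w_i|d/2)$. By Pinsker's inequality,

$$D_i\ge c\min(\tau^2w_i^2,1)$$

for some $c=c(F)\in(0,1)$.

First let $i>2L/c$. At least $i/2$ indices $l\le i$ lie outside $\mathcal O$, and each has $|w_l|\ge|w_i|$. Hence $L\ge D(\tau)\ge(ci/2)\min(\tau^2w_i^2,1)$, which forces

$$\tau|w_i|\le(2L/(ci))^{1/2}.$$

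For $v\in B_i$ we have $P(|\epsilon|\ge|G(v)|)\ge a_i$. Markov's inequality with exponent $q=4/\gamma$ then gives

$$|G(v)|\le\|\epsilon\|_q\,a^{-1/q}(i/L)^{1/2}.$$

Thus $|\tau w_iG|\le C_1:=(2/c)^{1/2}\|\epsilon\|_q\,a^{-1/q}$ on $B_i$, and $g_i\le2e^{2C_1}$. Take $\bar g_i=g_i$.

Now let $i\le2L/c$, so that $a_i\ge a(c/2)^{2/\gamma}$. Let $b$ be the mass that $g_i$ puts on $\{g_i>1/a_i\}$. Remove this mass and spread it uniformly over $(1-a_i,1)$ if $w_i\ge0$, and over $(0,a_i)$ otherwise. The new density $\bar g_i$ is at most $1/a_i$. The removed part contributed at least $b\log(1/a_i)$ to $\int g_i\log g_i$, and the new part contributes $b\log(b/a_i)$. The last inequality of (12) holds because $G$ is monotone. This proves (12).

*Step 4: the cost.* Choose $p_1$ so that $(1+\eta)M^\eta\le1+\gamma$ for $p\ge p_1$, where $\eta=1/(p-1)$. Put $x_i=\epsilon_i$ for $i\in\mathcal O$ and $x_i=\int\bar g_iG$ otherwise. Note that $\int g_i\log g_i=D_i-\log(1-2a_i)$. By (8), Lemma 1(iii), (12) and (9),

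$$\sum_iI_p(x_i)\le H+(1+\gamma)(u+\gamma L)\le(1+\gamma)(1-\gamma)L\le L .$$

Hence $z(\tau)\le\sum w_ix_i\le\Phi_w(L)$, which is (11). □

## 3. Shrinkage in optimal recovery

We first recall the deterministic properties of soft thresholding, which go back to [5].

**Lemma 4.** *If $|z|\le\lambda$, then $T_\lambda(\theta+z)$ lies between $0$ and $\theta$. For every $z$,*

$$|T_\lambda(\theta+z)-\theta|\le\min\{\lambda+|z|,\ |\theta|+(|z|-\lambda)_+\}.$$

*Proof.* $T_\lambda(y)$ is the point of $[y-\lambda,y+\lambda]$ nearest to zero. This gives the first claim and the bound $\lambda+|z|$. For the other bound, clip $z$ to $[-\lambda,\lambda]$ and use that $T_\lambda$ is 1-Lipschitz. □

For bounded deterministic noise, Donoho [5] also showed that no noise-free rule improves on soft thresholding. Theorem 2 is a counterpart for random noise. Its proof uses two classical devices: a diffuse prior on nuisance parameters, and a second-moment average over possible locations of a signal. The signal we plant is drawn from the tail of the noise itself, so no regularity of $F$ is needed.

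**Proof of Theorem 2.** For the upper bound, apply soft thresholding on level $j$ at $Q_j((1-\pi)/n_j)$, and estimate all other coefficients by zero. Lemma 4 and a union bound show that this estimator is noise-free. Lemma 4 and Chebyshev's inequality bound its effective threshold.

For the lower bound, put $\kappa=(\pi-1/2)/5$, $K=2S/\kappa^2$ and $M=\sigma/\kappa$. We may assume $n_j>K$, since otherwise $Q_j(K/n_j)=0$. By (2), level $j$ contains a set $\mathcal K$ of $r\ge n_j/(2S)$ rows with disjoint supports. Their noise coefficients $Z_k$, $k\in\mathcal K$, are i.i.d. Put $t=Q_j(K/n_j)$ and $\rho=P(|Z_k|\ge t)$. Then $\rho\ge K/n_j$, so $r\rho\ge\kappa^{-2}$.

Let $\hat\theta$ be noise-free and satisfy (4). Give the coefficients outside $\mathcal K$, on all levels, independent $N(0,T^2)$ values, and call this vector $\zeta$. Conditioning on the noise shows that, for each $\theta_{\mathcal K}$, the law of the data is within $\sigma\sqrt n/T$ in total variation of the law of $(Y_{\mathcal K},\zeta)$. Take $T=\sigma\sqrt n/\kappa$. Then $\tilde\theta=\hat\theta_{\mathcal K}(Y_{\mathcal K},\zeta)$ is a randomized estimator based on the $r$ independent observations $Y_k=\theta_k+Z_k$. For every $\theta_{\mathcal K}$ it satisfies

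$$P\{|\tilde\theta_k|\le|\theta_k|\text{ for all }k\in\mathcal K\}\ge\pi-\kappa,\qquad \max_{k\in\mathcal K}P\{|\tilde\theta_k-\theta_k|>\lambda\}\le\tfrac12+\kappa. \tag{13}$$

Now let $\theta_k=\xi_k$, with $\xi_k$ independent and uniform on $[-M,M]$. By (13), the event $\mathcal E=\{\max_k|\tilde\theta_k|\le M\}$ has probability at least $\pi-\kappa$. The variable $W=(r\rho)^{-1}\sum_k1\{|Z_k|\ge t\}$ has mean 1 and variance at most $\kappa^2$. Therefore

$$\frac1r\sum_{k\in\mathcal K}P\big(\mathcal E\,\big|\,|Z_k|\ge t\big)=E[W1_{\mathcal E}]\ge\pi-2\kappa .$$

Fix a $k$ whose term is at least $\pi-2\kappa$. Under this conditioning $Y_k=\xi_k+Z'$, where $Z'$ has the law of $Z_k$ given $|Z_k|\ge t$. The other observations keep their law.

Compare this with the unconditioned experiment in which the $k$th parameter is $\theta_k=\xi_k+Z'$, with $Z'$ independent of everything else. There $Y_k=\xi_k+Z'+Z_k$. Since $\xi_k$ is uniform, the two laws of the data differ in total variation by at most $E|Z_k|/(2M)\le\kappa$. So in the second experiment $P(\mathcal E)\ge\pi-3\kappa=1/2+2\kappa$.

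On $\mathcal E$ we then have $|\tilde\theta_k-\theta_k|\ge t-2M$. By (13), $\lambda\ge t-2M\ge t-K\sigma$. □

## 4. Thresholds in statistical estimation

**Proof of Theorem 1.** Take $p_0=p_1(F,\delta/4)$. Since $(1-\delta/4)(1+\delta)\ge1+\delta/2$, Lemma 3 gives

$$P\{|Z_{jk}|>\lambda_j^+\}\le2n_j^{-1-\delta/2}. \tag{14}$$

Choose $q>p$ with $(1-\delta)q/(q-p)<1-\delta/2$, and apply Lemma 2 with $c=1/j$. For all large $j$, whatever the value of $J$,

$$P\{|Z_{jk}|\ge\lambda_j^--1/j\}\ge n_j^{-1+\delta/2}. \tag{15}$$

By (14), the upper inequality in (a) fails with probability at most $2n_j^{-\delta/2}$. The level contains at least $n_j/(2S)$ independent coefficients. So by (15) the lower inequality fails with probability at most $\exp(-n_j^{\delta/2}/(2S))$, which is below $n_j^{-\delta/2}$ for large $j$. This proves (a).

For large $j$, (14) and (15) also give

$$Q_j((1-\pi)/n_j)\le\lambda_j^+,\qquad Q_j(K/n_j)\ge\lambda_j^--\sigma .$$

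Theorem 2 now gives (b) with $C=K+1$. □

**Proof of Corollary 1.** Write $w,\Phi,R$ for $w_j,\Phi_j,R_j$. From (6),

$$R(L)\le R(cL)\le c^{\max(1,1/\beta)}R(L)\qquad(c\ge1).$$

By Lemma 1(iv), the additive terms in Theorem 1 are negligible. Since $\delta$ is arbitrary, the first two assertions follow once we show this: if $p$ is fixed and large, then $\Phi(L)/R(L)$ is as close to 1 as we wish for large $L$, uniformly over unit vectors $w$. Fix $0<\gamma<1$.

*The case $\beta<1$.* Taking $t=\operatorname{sgn}x$ in (5) and using Hölder's inequality gives, for $|x|\ge1$ and any $q>p$,

$$e^{-I_p(x)}\le\|\epsilon\|_q^p\,P(|\epsilon|>|x|-1)^{1-p/q}.$$

Together with Lemma 1(ii), this yields constants $0<b_0<b_1$ such that

$$I_p(x)\ge\frac{x^2}{2\sigma^2}\quad(|x|\le b_0),\qquad I_p(x)\ge A\Big(\frac{|x|}{1+\gamma}\Big)^\beta\quad(|x|\ge b_1).$$

Take a vector of cost at most $L$, and let $s$ be the cost of its coordinates with $|x_i|\ge b_1$. We split $|\sum w_ix_i|$ into three parts.

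- Since $1/\beta>1$, the coordinates with $|x_i|\ge b_1$ contribute at most $(1+\gamma)\|w\|_\infty(s/A)^{1/\beta}$.
- By the Cauchy–Schwarz inequality, those with $|x_i|\le b_0$ contribute at most $\sigma\sqrt{2(L-s)}$.
- Each remaining coordinate costs at least $b_0^2/(2\sigma^2)$. Together they contribute $O(\|w\|_\infty L)=o(R(L))$.

Hence $\Phi\le(1+\gamma+o(1))R$.

For the lower bound, let $|w_1|=\|w\|_\infty$. Replacing $w$ by $-w$ if needed, assume that $w_1$ has the sign of a tail with constant $A$. Since $I_p\le N$, for each $s\ge0$ there is $x_1$ with $I_p(x_1)\le s$ and

$$w_1x_1\ge\|w\|_\infty\{(1-\gamma)(s/A)^{1/\beta}-C_\gamma\}.$$

If $\|w\|_\infty\ge L^{-1/(2\beta)}$, then $\sqrt L=o(R(L))$, and we use this coordinate alone with $s=L$. Otherwise $\|w\|_\infty\sqrt L\to0$. In that case take the maximizing $s$ in (6), and put

$$x_i=(1-\gamma)\sigma\sqrt{2(1-1/p)(L-s)}\;w_i\qquad(i\ge2).$$

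By Lemma 1(ii), these coordinates cost at most $L-s$ for large $L$. Also $\sum_{i\ge2}w_i^2\to1$. In both cases $\Phi\ge\{(1-\gamma)\sqrt{1-1/p}-o(1)\}R$.

*The case $\beta\ge1$.* Here $\Lambda$ is finite near zero. By convex duality,

$$R(L)=\sup\Big\{\Big|\sum w_ix_i\Big|:\ \sum\Lambda^*(x_i)\le L\Big\}. \tag{16}$$

So $\Phi\le R$ by Lemma 1(i). To obtain $\Phi\ge(1-\gamma)R$, we show that for large $p$

$$I_p((1-\gamma)x)\le\Lambda^*(x)\qquad\text{for all }x. \tag{17}$$

Only $x$ in the closed convex hull of the support of $F$ matter, since $\Lambda^*=\infty$ elsewhere.

Near zero, $\Lambda^*(x)\sim x^2/(2\sigma^2)$. By Lemma 1(ii), (17) holds on some interval $|x|\le b_0$ for one large $p$, and hence for all larger $p$.

Next let $x>0$, $0<A'<A_+$ and $t=A'\beta x^{\beta-1}$. By convexity, $t(\epsilon-x)\le A'\epsilon_+^\beta-A'x^\beta$. Therefore

$$\Lambda^*(x)\ge A'x^\beta-\log Ee^{A'\epsilon_+^\beta},$$

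and the last expectation is finite. The same argument applies to an unbounded left tail. Thus $\Lambda^*\sim N$ along each unbounded tail. As $I_p\le N$, (17) holds for $|x|\ge b_1$, with $b_1$ independent of $p$.

Finally, let $y$ be an interior point of the hull. The continuous functions $t\mapsto E(1+t(\epsilon-y)/p)_+^p$ tend to infinity as $|t|\to\infty$, and they increase with $p$ to $Ee^{t(\epsilon-y)}$. By compactness their infima converge, so $I_p(y)\downarrow\Lambda^*(y)$. The convergence is locally uniform, because the $I_p$ are monotone on each half-line and the limit is continuous. For $x$ in the hull with $b_0\le|x|\le b_1$, the point $(1-\gamma)x$ stays in a compact part of the interior, and convexity gives

$$\Lambda^*((1-\gamma)x)\le\Lambda^*(x)-\gamma\min_\pm\Lambda^*(\pm b_0).$$

This proves (17).

*The two regimes in (7).* By (2), $\|w\|_\infty\asymp m_j^{-1/2}$. For $\beta<1$, (7) follows by comparing the two terms in (6).

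Let $\beta\ge1$. If $m_j/L\to\infty$, then $\|w\|_\infty\sqrt L\to0$. Take $t=\sqrt{2L}/\sigma$ in (6) for the upper bound, and $x=(1-\gamma)\sigma\sqrt{2L}\,w$ in (16) for the lower bound.

If $m_j/L\to0$, only $o(L)$ coordinates enter (16). When $A_+=A_-$ we have $|\Lambda^*(x)-A|x|^\beta|\le\gamma|x|^\beta+C_\gamma$, and (7) follows from the duality of $\ell^\beta$ and $\ell^{\beta'}$. When $\beta=1$ and $A_+\ne A_-$, the lower estimate of $\Lambda^*$ still holds and gives the upper bound on $R$. A single coordinate on the heavier side attains that bound asymptotically. □

## 5. Discussion

**5.1. Other bases and correlated noise.** Lemmas 2 and 3 use no structure of the weights. They therefore give the tail of each coefficient in any orthonormal basis. After normalization, they also apply when the regression noise is a finite moving average of i.i.d. innovations with all moments finite, since each coefficient is again a weighted sum of the innovations.

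**5.2. Restricted signal classes.** The converse over all estimators uses the requirements on $\hat\theta$ at every $\theta\in\mathbb R^n$. On a given smoothness ball, nonlinear processing of the data can be more efficient than the linear transform; compare [3, 10]. We make no claim about the best estimator there. For soft thresholding itself, the lower bound of Theorem 1(a) applies already at $f=0$.

**5.3. Precision.** Our results are of first order. For a fixed filter and the tails treated there, the limit laws of [4, 18] are finer. Theorem 1 locates the threshold on the scale of log-probabilities. For tails as heavy as the lognormal, $\lambda_j^+$ and $\lambda_j^-$ can have different orders when $\delta$ is fixed, and Corollary 2 then identifies $\lambda_j^*$ through a quantile instead. We do not treat an unknown $F$.

## 6. Appendix

**Proof of Corollary 2.** Fix $0<\gamma<1/3$. We first show that, uniformly over unit vectors $w$,

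$$P\{Z_w>(1+3\gamma)x\}\le o(1)\,P\{Z_w>x\}\qquad(x\to\infty). \tag{18}$$

We use a first-passage argument of the Hoffmann-Jørgensen type. Let $X_i=\sum_{l\le i}w_l\epsilon_l$. Let $T$ be the first $i$ with $X_i>(1+\gamma)x$, and put $T=\infty$ if there is none. By Chebyshev's inequality, given the past up to a finite $T$, we have $|Z_w-X_T|\le\gamma x$ with probability $1-o(1)$. So $P(T<\infty)\le2P(Z_w>x)$ for large $x$, and it suffices to prove

$$P\{T<\infty,\ X_T>(1+2\gamma)x\}\le o(1)\,P(T<\infty). \tag{19}$$

Condition on the past before step $i$, on the event $T\ge i$, and put $y=(1+\gamma)x-X_{i-1}\ge0$. If $y\le3x$, then $y+\gamma x\ge(1+\gamma/3)y$. Since $|w_i|\le1$, the tail condition gives, uniformly,

$$P(w_i\epsilon_i>y+\gamma x)\le o(1)\,P(w_i\epsilon_i>y).$$

These terms contribute $o(1)P(T<\infty)$ to (19).

If $y>3x$, then $X_{i-1}<-x$, which has probability $o(1)$. These terms contribute at most $o(1)\sum_iP(w_i\epsilon_i>3x)$. By Kolmogorov's inequality, for large $x$,

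$$P(T=i)\ge P\Big(\max_{l<i}|X_l|\le x\Big)P(w_i\epsilon_i>3x)\ge\tfrac12P(w_i\epsilon_i>3x).$$

The last sum is therefore at most $2P(T<\infty)$. This proves (19) and (18). Applying (18) to $\pm w$ gives the same statement for $|Z_w|$.

The tail condition implies that all moments are finite. By (15) and Lemma 1(iv), $Q_j(1/n_j)\to\infty$ uniformly in $J$. Then (18) gives $Q_j(c/n_j)\sim Q_j(1/n_j)$ for every fixed $c>0$, and Theorem 2 completes the proof. □

**Proof of Theorem 3.** Given Lemma 3, the argument follows [5, 6]. As in (14),

$$P(|Z_{jk}|>\lambda_j)\le2n_j^{-1-\delta/2}J^{-3/4}$$

on every level. The sum over $j,k$ is $O(J^{-3/4})$, so Lemma 4 gives the first assertion. The Besov and Triebel sequence norms are monotone in the absolute values of the coefficients, which gives the second.

By Hölder's inequality and $\|Z_{jk}\|_q\le C_q$, for a large enough fixed $q$,

$$\sum_{j,k}E(|Z_{jk}|-\lambda_j)_+^2\le C_q^2\sum_{j,k}P(|Z_{jk}|>\lambda_j)^{1-2/q}=O(J^{-1/2}).$$

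Lemma 4 gives

$$\|\hat\theta_{jk}-\theta_{jk}\|_{L^2}\le\min\{|\theta_{jk}|,\lambda_j+\sigma\}+\|(|Z_{jk}|-\lambda_j)_+\|_{L^2}.$$

The risk bound follows from Minkowski's inequality. □
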